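# The Dimension of the Exceptional Set in Bayesian Goodness of Fit Testing

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A regular $d$-dimensional family of densities is tested against a nonparametric prior whose posterior contracts at rate $n^{-\gamma}$, $0<\gamma<1/2$, on the family. The Bayes factor is known to be consistent under the null if that prior gives mass $o(n^{-d/2})$ to balls of radius of order $n^{-\gamma}$ centred on the family. For every polynomial bound on this mass, we find the largest possible dimension of the set of interior parameters at which the Bayes factor fails to outgrow a given power of $n$. In particular, with $O$ in place of $o$ it can be inconsistent on a set of Hausdorff dimension $2\gamma d$, and on no set of larger dimension. For almost sure contraction and mass bounds of regular decay, an integral test decides whether almost sure consistency is guaranteed. When it is not, the exceptional set can again have dimension $2\gamma d$. The extremal priors are specially constructed on mixtures of triangular densities.

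Running headline: Exceptional sets of Bayes factors

Key words: Bayes factor, consistency, goodness of fit, Hausdorff dimension, packing dimension

## 1. Introduction

Let $Y_1,Y_2,\ldots$ be independent observations from a density on $[0,1]$. We wish to decide whether this density belongs to a family $\mathcal F_0=\{p_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$. Given a prior $\pi_0$ on $\Theta$ and a prior $\pi_1$ on the set $\mathcal F_1$ of all densities, the Bayes factor is

$$B_n=\frac{\int_\Theta p_\theta^{(n)}\,\pi_0(d\theta)}{\int_{\mathcal F_1}p^{(n)}\,\pi_1(dp)},\qquad p^{(n)}=\prod_{i=1}^n p(Y_i).$$

It is consistent at $\theta$ if $B_n\to\infty$ in probability when the data come from $p_\theta$.

Point null hypotheses were treated by Verdinelli & Wasserman (1998) and Dass & Lee (2004). For a composite null with $\pi_1(\mathcal F_0)=0$, the theorem of Doob (1949) gives consistency outside an unspecified $\pi_0$-null set. Conditions for consistency at every $\theta$ were given by Ghosal *et al.* (2008) and weakened by McVinish, Rousseau & Mengersen (2009), hereafter MRM. A necessary condition is due to Rousseau (2008). See Chib & Kuffner (2016) for a review, and Tokdar & Martin (2011) for the difficulty of verifying such conditions.

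Theorem 1 of MRM assumes that the posterior from $\pi_1$ contracts at a rate $\epsilon_n$. Its key assumption, *A3*, is that balls of radius of order $\epsilon_n$ centred on $\mathcal F_0$ have $\pi_1$-mass $o(n^{-d/2})$, uniformly in the centre. The conclusion under the null holds in probability. MRM also give an example in which *A3* fails and the Bayes factor is inconsistent at one parameter value.

The aim here is to determine how far that theorem can be improved in three respects: the mass condition, the rate of growth of $B_n$, and the mode of convergence. Suppose that the null family is regular, that $\epsilon_n=n^{-\gamma}$ with $0<\gamma<1/2$, and that the balls have mass $O(n^{-\kappa/2})$. Compare $B_n$ with $n^{s/2}$, where $s>-d$, and put $\lambda=d+s-\kappa$. If $\lambda<0$, the argument of MRM shows that $B_n$ outgrows $n^{s/2}$. For $\lambda\ge0$ define

$$D_1=\min\{d,\ d+s,\ 2\gamma d+\lambda\},\qquad D_2=\min\Big\{d,\ d+s,\ \frac{\lambda}{1-2\gamma}\Big\}.\tag{1}$$

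We prove that $D_1$ is the largest possible Hausdorff dimension of the set of interior parameters at which $n^{-s/2}B_n$ does not tend to infinity in probability. Likewise, $D_2$ is the largest possible dimension, Hausdorff or packing, of the set at which it stays bounded in probability. We also show that the hypotheses of MRM do not imply almost sure consistency, and we find the exact strengthening of *A3* that does when contraction is almost sure.

The term $d+s$ in (1) comes from the counting argument behind Rissanen's (1986) lower bound in universal coding; see also Merhav & Feder (1995) and Barron & Hengartner (1998). Those papers bound the measure of the exceptional set. The link between Hausdorff and packing dimension and the occasional and eventual success of a martingale appears in Lutz (2003) and Athreya *et al.* (2007). To our knowledge, the terms of (1) involving $\gamma$ and $\kappa$, the matching priors and the almost sure dichotomy are new.

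Section 2 gives the upper bounds. Section 3 constructs priors on mixtures of triangular densities, and section 4 uses them to attain the bounds and to settle almost sure consistency. Section 5 is a discussion, and the more technical proofs are in the Appendix.

We use the following notation. The law of the data under $p_\theta$ is $P_\theta^\infty$, with expectation $E_\theta$, and $\Theta^\circ$ is the interior of $\Theta$. The Hellinger distance is $h(p,q)=\|p^{1/2}-q^{1/2}\|_2$, so that $h^2(p,q)\le\|p-q\|_1\le2h(p,q)$. We write $\rho$ for either $h$ or the $L_1$ distance; all results hold for both. Hausdorff and packing dimension are $\dim_H$ and $\dim_P$, and the elementary facts we use about them are in Falconer (2003). Positive constants $c,C$ may change from line to line. Throughout,

$$0<\gamma<1/2,\qquad b=2\gamma,\qquad \epsilon_n=n^{-\gamma},\qquad n_j=4^j,\qquad r_j=\epsilon_{n_j}=2^{-bj}.$$

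## 2. Upper bounds for the exceptional sets

The first assumption concerns the null model and is in force for the whole paper.

**Assumption R.** The set $\Theta$ is compact and convex with non-empty interior. The function $\log p_\theta(x)$ and its first two derivatives in $\theta$ are continuous on $\Theta\times[0,1]$, and $\|p_\theta-p_\eta\|_1\ge c|\theta-\eta|$. The prior $\pi_0$ has a Lebesgue density bounded away from zero and infinity.

It follows that $\|\log p_\theta-\log p_\eta\|_\infty\le C|\theta-\eta|$ and $\rho(p_\theta,p_\eta)\asymp|\theta-\eta|$. The two assumptions of MRM on the null model, *A2* and *A4*, therefore hold. Minimal exponential families with continuous statistics and a positive continuous carrier provide examples.

The next two assumptions are quantitative forms of *A1* and *A3* of MRM. Write $A_n(\theta,R)=\{p:\rho(p,p_\theta)\le R\epsilon_n\}$.

**Assumption C($\gamma$).** There is an $R$ such that $\pi_1(A_n(\theta,R)\mid Y_1,\ldots,Y_n)\to1$ in $P_\theta^\infty$ probability for every $\theta\in\Theta$. We say that C($\gamma$) holds *strongly* if the convergence is almost sure.

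**Assumption M($\gamma,\kappa$).** For every $R$, $\ \sup_{\theta\in\Theta}\pi_1(A_n(\theta,R))=O(n^{-\kappa/2})$.

Assumption *A3* is M($\gamma,d$) with $o$ in place of $O$. For $s>-d$, define the sets of intermittent and of persistent failure,

$$\mathcal I_s=\{\theta\in\Theta^\circ:\ n^{-s/2}B_n\text{ does not tend to }\infty\text{ in }P_\theta^\infty\text{ probability}\},$$

$$\mathcal P_s=\{\theta\in\Theta^\circ:\ n^{-s/2}B_n\text{ is bounded in }P_\theta^\infty\text{ probability}\}.$$

Thus $\mathcal I_0$ is the set of interior points of inconsistency. On $\mathcal P_s$ with $s<0$, evidence against the true hypothesis accumulates at a polynomial rate.

**Theorem 1.** *Let $\kappa\ge0$ and $s>-d$, and assume R, C($\gamma$) and M($\gamma,\kappa$).*

- *If $d+s<\kappa$, then $\mathcal I_s$ is empty.*
- *If $d+s\ge\kappa$, then $\dim_H\mathcal I_s\le D_1$ and $\dim_P\mathcal P_s\le D_2$.*

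The proof uses two lemmas. For a measurable set $U$ of densities put

$$L_n(\theta,U)=\int_U\frac{p^{(n)}}{p_\theta^{(n)}}\,\pi_1(dp),\qquad L_n^0(\theta)=\int_\Theta\frac{p_\eta^{(n)}}{p_\theta^{(n)}}\,\pi_0(d\eta),$$

so that $B_n=L_n^0(\theta)/L_n(\theta,\mathcal F_1)$. Under $P_\theta^\infty$, $L_n(\theta,U)$ is a non-negative martingale with mean $\pi_1(U)$. The first lemma is a standard Laplace bound, proved in Appendix (i).

**Lemma 1.** *Let $\theta\in\Theta^\circ$ and $W_n=\sum_{i\le n}\nabla_\theta\log p_\theta(Y_i)$. For all $\eta\in\Theta$ and all $n$,*

$$\big|\log(p_\eta^{(n)}/p_\theta^{(n)})-(\eta-\theta)\cdot W_n\big|\le Cn|\eta-\theta|^2.\tag{2}$$

*For all large $n$ and all samples, $L_n^0(\theta)\ge cn^{-d/2}$. Almost surely, for all large $n$,*

$$L_n^0(\theta)\le Cn^{-d/2}\exp(C|W_n|^2/n).$$

The second lemma is a localised, sequential form of Rissanen's argument. It says that well separated parameters cannot share the same prior mass.

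**Lemma 2.** *Fix $\delta\in(0,1)$ and put $t_j=2^{-(1-\delta)j}$. The following holds for all large $j$, all $U$ and all $x>0$. If $\theta_1,\ldots,\theta_N\in\Theta$ are at mutual distances at least $t_j$ and*

$$P_{\theta_a}^\infty\Big\{\sup_{n\ge n_j}L_n(\theta_a,U)>x\Big\}\ge2^{-\delta j},\qquad a=1,\ldots,N,$$

*then $N\le2^{\delta j+1}\pi_1(U)/x$.*

*Proof.* Separation gives $N\le C2^{dj}$. Let $T_a$ be the event that $p_{\theta_a}^{(n_j)}>p_{\theta_{a'}}^{(n_j)}$ for every $a'\ne a$. These events are disjoint. By Markov's inequality for the square root of a likelihood ratio,

$$P_{\theta_a}^\infty(T_a^c)\le\sum_{a'\ne a}\{1-h^2(p_{\theta_a},p_{\theta_{a'}})/2\}^{n_j}\le C2^{dj}\exp(-c4^{\delta j})\le2^{-\delta j-1}.$$

The maximal inequality for the martingale $1_{T_a}L_n(\theta_a,U)$, $n\ge n_j$, now gives

$$x\,2^{-\delta j-1}\le E_{\theta_a}\{1_{T_a}L_{n_j}(\theta_a,U)\}=\int_UP^\infty(T_a)\,\pi_1(dp),$$

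where $P^\infty$ is the law of the data under $p$. The right sides sum over $a$ to at most $\pi_1(U)$. ∎

*Proof of theorem 1.* Take $R$ from C($\gamma$) and write $A_n(\theta)=A_n(\theta,R)$. By lemma 1, for $\theta\in\Theta^\circ$ and large $n$,

$$n^{s/2}B_n^{-1}\,\pi_1(A_n(\theta)\mid Y_1,\ldots,Y_n)\le Cn^{(d+s)/2}L_n(\theta,A_n(\theta)).\tag{3}$$

The right side has mean $O(n^{\lambda/2})$. This proves the first assertion, by the argument of MRM.

Now let $\lambda\ge0$ and $0<\delta<1-b$. Define

$$G_j=\Big\{\theta\in\Theta^\circ:\ P_\theta^\infty\Big(\sup_{n\ge n_j}L_n(\theta,A_{n_j}(\theta))>2^{-(d+s+\delta)j}\Big)\ge2^{-\delta j}\Big\}.$$

The sets $A_n(\theta)$ decrease with $n$. If $\theta$ lies in only finitely many $G_j$, the Borel–Cantelli lemma therefore shows that the right side of (3) tends to zero almost surely. If $\theta$ lies outside infinitely many $G_j$, the right side tends to zero in probability along the corresponding $n_j$. Hence

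$$\mathcal I_s\subset\bigcap_m\bigcup_{j\ge m}G_j,\qquad\mathcal P_s\subset\bigcup_m\bigcap_{j\ge m}G_j.\tag{4}$$

Let $N(G,t)$ be the least number of balls of radius $t$, centred in $\Theta$, that cover $G$. Applying lemma 2 with $U=\mathcal F_1$ to a maximal $t_j$-separated subset of $G_j$ gives

$$N(G_j,t_j)\le C2^{(d+s+2\delta)j}.\tag{5}$$

Next let $V$ be a ball of radius $r_j$ centred at $\theta_0\in\Theta$. For $\theta\in V\cap\Theta$, the set $A_{n_j}(\theta)$ lies in $U=A_{n_j}(\theta_0,R+C)$, and $\pi_1(U)\le C2^{-\kappa j}$ uniformly in $\theta_0$. Lemma 2 with this $U$ gives

$$N(G_j\cap V,t_j)\le C2^{(\lambda+2\delta)j}.\tag{6}$$

Since $C2^{bdj}$ such balls cover $\Theta$, we have $N(G_j,t_j)\le C2^{(D+2\delta)j}$ with $D=\min\{d+s,bd+\lambda\}$. Thus $\sum_jN(G_j,t_j)t_j^\alpha<\infty$ for every $\alpha>(D+2\delta)/(1-\delta)$. By (4), $\dim_H\mathcal I_s\le(D+2\delta)/(1-\delta)$. Letting $\delta\to0$ gives the bound $D_1$.

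For the last bound let $F=\bigcap_{j\ge m}G_j$ be non-empty, with upper box dimension $\Delta\le d$. By (5), $(1-\delta)\Delta\le d+s+2\delta$. By (6), for all large $j$,

$$N(F,t_j)\le C2^{(\lambda+2\delta)j}N(F,r_j).$$

Take logarithms to base 2, divide by $j$ and pass to upper limits. Both sequences of radii are geometric, so

$$(1-\delta)\Delta\le\lambda+2\delta+b\Delta .$$

Packing dimension is countably stable and is at most the upper box dimension. Hence (4) gives

$$\dim_P\mathcal P_s\le\min\Big\{d,\ \frac{d+s+2\delta}{1-\delta},\ \frac{\lambda+2\delta}{1-b-\delta}\Big\},$$

and we let $\delta\to0$. ∎

*Remark 1.* Taking $A_n(\theta)=\mathcal F_1$ in the proof shows that $\dim_H\mathcal I_s$ and $\dim_P\mathcal P_s$ are at most $d+s$ for every prior $\pi_1$.

## 3. A class of priors on triangular mixtures

**3.1. Definitions.** A Type I mixture of triangular densities (Perron & Mengersen, 2001) is a continuous density that is linear on each interval $[i/k,(i+1)/k]$, for some $k$. Normalised linear interpolation shows that strictly positive Type I mixtures are uniformly dense among continuous densities. They are therefore $L_1$ dense in $\mathcal F_1$.

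Call $\pi_1$ *admissible* if

- it is carried by countably many Type I mixtures, none of which is in $\mathcal F_0$;
- its Kullback–Leibler support contains every continuous density;
- it satisfies C($\gamma$) strongly.

Under R, an admissible prior meets every hypothesis that theorem 1 of MRM makes under the null, except possibly *A3*.

The exceptional sets will be Cantor sets. After an affine change of parameter, assume that $[0,1]^d\subset\Theta^\circ$. For $S\subset\mathbb N=\{1,2,\ldots\}$, let $S(x)$ be the number of elements of $S$ not exceeding $x$, and put

$$K_S=\Big\{\sum_{i\in S}2^{-i}\omega_i:\ \omega_i\in\{0,1\}^d\Big\},\qquad Z_j=\Big\{\sum_{i\in S,\,i\le j}2^{-i}\omega_i:\ \omega_i\in\{0,1\}^d\Big\}.$$

For $\theta\in K_S$, fix an expansion and let $z_j\in Z_j$ be its truncation, so that $|z_j-\theta|\le\sqrt d\,2^{-j}$.

A ball of radius $C2^{-m}$ is compatible with only boundedly many truncations at level $m$. It therefore contains $O(2^{d\{S(j)-S(m)\}})$ points of $Z_j$ for $j\ge m$. It also has probability $O(2^{-dS(m)})$ when the $\omega_i$ are independent and uniform. By the mass distribution principle,

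$$\dim_HK_S\ge d\liminf_{x\to\infty}S(x)/x.\tag{7}$$

Call $J\subset\mathbb N$ *thin* if it is infinite and is contained in a union of intervals $[x_i,y_i]$ with $y_i/x_i\to1$ and $x_{i+1}/y_i\to\infty$. For such a $J$ and $0<u\le1$, let

$$S=\mathbb N\setminus\bigcup_{j\in J}(uj-\sqrt j,\ j].\tag{8}$$

Then $\dim_HK_S\ge du$. To see this, put $x_i'=ux_i-\sqrt{y_i}$, so that $x_i'\sim uy_i$. For large $i$ and $x_i'<x\le x_{i+1}'$, the set $S$ contains all integers in $(y_{i-1},x_i']$ and in $(y_i,x]$. Hence

$$S(x)\ge(u-o(1))y_i+(x-y_i)_+\ge(u-o(1))x,$$

and (7) applies.

**3.2. Construction of the priors.** The building block is a finite set of densities, which we call a *cloud*. Each member keeps a distance of order at least $r_j$ from $\mathcal F_0$, yet up to sample size $n_j$ the members jointly imitate a prescribed density. Imitation by a mixture underlies the inconsistency example of Barron *et al.* (1999). Averaging over orthogonal perturbations is standard in minimax testing (Ingster & Suslina, 2003). Here the size of the cloud is tuned so that the imitation ends in time for C($\gamma$) to hold.

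**Lemma 3.** *For every density $q$ and every $j\ge1$ there are Type I mixtures $f_1,\ldots,f_M$, with $M=\lceil\exp(2n_jr_j^2)\rceil$, such that*

$$h(f_i,q)\le2r_j,\qquad\inf_{\theta\in\Theta}\|f_i-p_\theta\|_1\ge r_j/2\tag{9}$$

*and, for all $n\le n_j$,*

$$\Big\|M^{-1}\sum_{i=1}^Mf_i^{\otimes n}-q^{\otimes n}\Big\|_1\le2\exp(-n_jr_j^2/2).\tag{10}$$

Placing clouds along $K_S$ gives the following result.

**Proposition 1.** *Let $S,J\subset\mathbb N$. For $j\in J$ let $w_j>0$, and for $z\in Z_j$ let $q_{j,z}$ be a density with $h(q_{j,z},p_z)\le r_j$. Put*

$$\Lambda(l)=\sum_{j\in J,\ j\ge l}w_j\,2^{d\{S(j)-S(bl)\}},$$

*and suppose that $\Lambda(0)<\infty$. Then there is an admissible prior with the following properties.*

- *For each $R$ there are $C$ and $l_0$ such that, for large $l$ and $n_l\le n<n_{l+1}$,*
$$\sup_{\theta\in\Theta}\pi_1(A_n(\theta,R))\le C\{\Lambda(l-l_0)+e^{-l^2/2}\}.\tag{11}$$
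- *For each $\theta\in K_S$, $P_\theta^\infty$ almost surely, as $j\to\infty$ in $J$ with $n_{j-1}<n\le n_j$,*
$$L_n(\theta,\mathcal F_1)\ge cw_j\big\{q_{j,z_j}^{(n)}/p_\theta^{(n)}-o(1)\big\}.\tag{12}$$

Lemma 3 and proposition 1 are proved in Appendix (ii) and (iii).

## 4. Bayes factors with these priors

**4.1. Convergence in probability.** Both bounds of theorem 1 are attained, for every regular null model.

**Theorem 2.** *Assume R, and let $\kappa\ge0$, $s>-d$ and $d+s\ge\kappa$.*

- *There is an admissible prior satisfying M($\gamma,\kappa$) for which $\dim_H\mathcal I_s=D_1$.*
- *There is an admissible prior satisfying M($\gamma,\kappa$) for which $\mathcal P_s$ is non-empty and $\dim_H\mathcal P_s=\dim_P\mathcal P_s=D_2$.*

*Proof.* We apply proposition 1 with $q_{j,z}=p_z$ and $w_j=2^{-(d+s)j}$. Let $\theta\in K_S$, $j\in J$ and $n_{j-1}<n\le n_j$. Since $|z_j-\theta|\le Cn^{-1/2}$ and $W_n=O_P(n^{1/2})$, (2) shows that $p_{z_j}^{(n)}/p_\theta^{(n)}$ is bounded away from zero in probability. Lemma 1 and (12) then give, along these sample sizes,

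$$B_n=O_P(n^{-d/2}/w_j)=O_P(n^{s/2}).$$

So $K_S\subset\mathcal I_s$ if $J$ is infinite, and $K_S\subset\mathcal P_s$ if $J=\mathbb N$. In view of (11) and theorem 1, it remains to choose $S$ and $J$ so that $K_S$ has at least the required dimension and

$$\Lambda(l)\le C2^{-\kappa l}\quad\text{for all }l\ge0.\tag{13}$$

For the first assertion let $J$ be any thin set, and define $S$ by (8) with $u=D_1/d\in(0,1]$. Then $\dim_HK_S\ge D_1$. For $j\in J$ and $l\le j$ we have $S(j)-S(bl)\le(uj-\sqrt j-bl)_++1$. Therefore

$$\Lambda(l)\le C\sum_{j\ge l}\Big\{2^{-(d+s)j}+2^{-(d+s-D_1)j-bdl-d\sqrt j}\Big\}.$$

The first terms sum to $O(2^{-(d+s)l})$, and $d+s\ge\kappa$. By (1), $d+s-D_1\ge(\kappa-bd)_+$, so each second term is at most $2^{-\kappa l-d\sqrt j}$. This proves (13).

For the second assertion take $J=\mathbb N$. If $D_2=0$, take $S$ empty. Then $K_S$ is a single point and (13) is immediate. Otherwise put $u=D_2/d$ and choose $S$ with $S(j)=\lfloor(uj-\sqrt j)_+\rfloor$. This is possible because the right side has increments 0 or 1. Then $S(x)=ux-\sqrt x+O(1)$, so $\dim_HK_S\ge D_2$ by (7), and

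$$\Lambda(l)\le C\sum_{j\ge l}2^{-(d+s-D_2)j-bD_2l}\,2^{-d(1-\sqrt b)\sqrt j}.$$

By (1), $D_2\le d+s$ and $(1-b)D_2\le\lambda$. For $j\ge l$ it follows that

$$(d+s-D_2)j+bD_2l\ge\{d+s-(1-b)D_2\}l\ge\kappa l,$$

which again gives (13). ∎

*Remark 2.* With $\kappa=d$ and $s=0$, theorem 2 shows that the $o(n^{-d/2})$ of *A3* cannot be relaxed to $O(n^{-d/2})$, whatever the value of $\gamma$. Under this relaxation the largest possible set of inconsistency jumps from the empty set to a set of dimension $2\gamma d$. For a two-parameter exponential family and $\gamma=2/5$, that dimension is $8/5$.

*Remark 3.* One might hope that it is enough for $\pi_1$ to give less mass than $\pi_0$ to each small ball centred on $\mathcal F_0$. A ball of radius $t$ has $\pi_0$-mass of order $t^d$, and M($\gamma,\kappa$) says that its $\pi_1$-mass is $O(t^{\kappa/b})$. For $bd<\kappa<d$ the second is smaller by a power of $t$. Yet for $\kappa-d<s<0$, theorem 2 gives a prior for which $B_n\to0$ at a polynomial rate on a set of dimension $D_2>0$. Moreover $D_2\to d$ as $\kappa\downarrow bd$ and $s\uparrow0$.

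The two theorems also determine the guaranteed rate of growth of $B_n$. The rate given by the proof of MRM is exact in the worst case, but it can be improved by a power of $n$ at almost every parameter.

**Corollary 1.** *Assume R, C($\gamma$) and M($\gamma,\kappa$) with $\kappa>2\gamma d$, and let $s>-d$. Then $n^{-s/2}B_n\to\infty$ in probability*

- *at every $\theta\in\Theta^\circ$ if $s<\kappa-d$;*
- *at Lebesgue almost every $\theta$ if $s<\kappa-2\gamma d$.*

*Each statement fails at its endpoint for some admissible prior satisfying M($\gamma,\kappa$).*

*Proof.* The positive statements follow from theorem 1, since for $s<\kappa-bd$ the set $\mathcal I_s$ is empty or has dimension less than $d$. Theorem 2 covers the endpoint $s=\kappa-d$. For $s=\kappa-bd>0$, take $S=J=\mathbb N$ in the proof of theorem 2. Then $\Lambda(l)\le C\sum_{j\ge l}2^{-sj-bdl}\le C2^{-\kappa l}$ and $[0,1]^d\subset\mathcal P_s$. ∎

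**4.2. Almost sure convergence.** Let $a_n$ be positive and non-increasing, with $a_n=O(a_{2n})$. Consider the condition

$$\sup_{\theta\in\Theta}\pi_1(A_n(\theta,R))=O(a_nn^{-d/2})\quad\text{for every }R,\tag{14}$$

which implies *A3* when $a_n\to0$. Let $\mathcal N$ be the set of $\theta\in\Theta^\circ$ with $P_\theta^\infty(B_n\to\infty)<1$.

**Theorem 3.** *Assume R, and let $a_n$ be as above.*

- *If $\pi_1$ satisfies (14) and C($\gamma$) holds strongly, then $\dim_H\mathcal N\le2\gamma d$. If in addition $\sum_na_n/n<\infty$, then $\mathcal N$ is empty.*
- *If $\sum_na_n/n=\infty$, there are an admissible prior satisfying (14) and a compact set $K\subset\Theta^\circ$ of Hausdorff dimension $2\gamma d$ such that*
$$\liminf_{n\to\infty}B_n=0\quad P_\theta^\infty\text{ almost surely, for every }\theta\in K.$$

*Proof.* We may assume $a_n\le1$. Put $\alpha_j=a_{n_j}$. By monotonicity, $\sum_na_n/n$ and $\sum_j\alpha_j$ converge or diverge together.

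For the first assertion, take $s=0$ and $\kappa=d$ in the proof of theorem 1. The right side of (3) tends to zero almost surely unless $\theta$ lies in infinitely many $G_j$. With strong contraction, the first inclusion in (4) therefore holds for $\mathcal N$, and $\dim_H\mathcal N\le bd$. For any $\eta>0$, the maximal inequality and (14) also give

$$P_\theta^\infty\Big\{\sup_nL_n(\theta,A_{n_j}(\theta))>\eta2^{-dj}\Big\}\le C\alpha_j/\eta.$$

If $\sum_j\alpha_j<\infty$, the right side of (3) thus tends to zero almost surely at every $\theta\in\Theta^\circ$.

Now suppose that $\sum_j\alpha_j=\infty$. We proceed in three steps.

*Choice of levels.* Discard the indices with $\alpha_j<j^{-2}$; the remaining series still diverges. We build $J$ from the remaining indices in stages $m=2,3,\ldots$.

At stage $m$, divide the intervals $[(1+1/m)^i,(1+1/m)^{i+1})$ into $m^2$ classes according to the residue of $i$ modulo $m^2$. The series diverges on at least one class. From that class choose finitely many intervals over which the $\alpha_j$ sum to at least $m$. Choose them beyond $m$ times the last endpoint already used, or beyond a sufficiently large constant at the first stage. Add their remaining indices to $J$, and put $H_j=m/\alpha_j$ for these indices. The set $J$ is thin, and

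$$2\le H_j\le j^3,\qquad\alpha_jH_j\to\infty,\qquad\sum_{j\in J}H_j^{-1}=\infty.\tag{15}$$

*Choice of prior.* Define $S$ by (8) with $u=b$, and put $w_j=\alpha_j2^{-dj}$. For $j\in J$ and $z\in Z_j$, choose an interval $O_{j,z}\subset(2^{-j},2^{1-j})$ whose probability $\tau_j$ under $p_z$ satisfies $(1-\tau_j)^{n_j}=H_j^{-1}$. Such an interval exists because $\tau_j\le3\cdot4^{-j}\log j$ and $j$ is large. Remove it from $p_z$ by setting

$$q_{j,z}=p_z1_{O_{j,z}^c}/(1-\tau_j).$$

Then $h^2(q_{j,z},p_z)\le2\tau_j\le r_j^2$.

The first computation of $\Lambda$ in the proof of theorem 2, with $s=0$ and $\kappa=d$, gives $\Lambda(l)\le C\alpha_l2^{-dl}$. Proposition 1 therefore applies. The condition $a_n=O(a_{2n})$ implies that $a_n$ is bounded below by a power of $n$, and that $\alpha_{l-l_0}\le Ca_n$ for $n_l\le n<n_{l+1}$. Hence (11) yields (14).

*Behaviour of the Bayes factor.* Fix $\theta\in K_S$. Let $V_j$ be the event that none of $Y_1,\ldots,Y_{n_j}$ falls in $O_{j,z_j}$. That interval has probability $\tau_j\{1+O(2^{-j})\}$ under $p_\theta$, so $P_\theta^\infty(V_j)\sim H_j^{-1}$. The intervals are disjoint for different $j$. Since $1-x-y\le(1-x)(1-y)$ for $x,y\ge0$,

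$$P_\theta^\infty(V_j\cap V_l)\le P_\theta^\infty(V_j)P_\theta^\infty(V_l),\qquad j\ne l.$$

Given $V_j$, the summands of $W_{n_j}$ are independent and bounded, with means $O(\tau_j)$. So $E_\theta(|W_{n_j}|^2\mid V_j)\le Cn_j$. For a suitable constant $C_0$, the event

$$\Omega_j=V_j\cap\{|W_{n_j}|^2\le C_0n_j\}$$

thus has probability at least $P_\theta^\infty(V_j)/2$. It follows that $\sum_{j\in J}P_\theta^\infty(\Omega_j)=\infty$ and

$$P_\theta^\infty(\Omega_j\cap\Omega_l)\le4P_\theta^\infty(\Omega_j)P_\theta^\infty(\Omega_l),\qquad j\ne l.$$

By the second moment form of the Borel–Cantelli lemma (Kochen & Stone, 1964), these two facts imply that infinitely many $\Omega_j$ occur with probability at least $1/4$. That event is unchanged by finite permutations of the observations, so its probability is one by the Hewitt–Savage law.

On $\Omega_j$, (2) gives

$$q_{j,z_j}^{(n_j)}=H_j\,p_{z_j}^{(n_j)}\ge cH_j\,p_\theta^{(n_j)}.$$

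By (12) and lemma 1, almost surely, every large $j$ for which $\Omega_j$ occurs satisfies

$$B_{n_j}\le\frac{C2^{-dj}}{w_jH_j}=\frac{C}{\alpha_jH_j}.$$

By (15), $\liminf B_n=0$. Finally take $K=K_S$. Its dimension is at least $bd$ by section 3.1, and at most $bd$ by the first assertion. ∎

*Remark 4.* Take $a_n=1/\log(n+2)$. The prior of theorem 3 then satisfies *A3*, so by the theorem of MRM, $B_n\to\infty$ in probability at every $\theta$. Yet at every $\theta\in K$, an analyst who samples until $B_n$ falls below a fixed positive threshold rejects the true null hypothesis with probability one, however small the threshold. By contrast, with $a_n=\{\log(n+2)\}^{-1-\delta}$, $\delta>0$, and strong contraction, consistency is almost sure throughout $\Theta^\circ$.

## 5. Discussion

For regular null models and polynomial contraction rates, these results describe what a contraction rate and a bound on prior mass imply about the Bayes factor. The mass condition of MRM cannot be relaxed from $o$ to $O$. Their rate of growth is exact in the worst case, although a faster one holds almost everywhere. Their conclusion becomes almost sure under strong contraction and a summability condition that cannot be weakened.

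The exponents reflect the gap between two scales. The mass condition controls balls of radius $n^{-\gamma}$, whereas the Bayes factor responds to balls of radius $n^{-1/2}$. A prior can direct the whole allowance of each large ball at one small ball inside it. There are about $n^{\gamma d}$ large balls, which gives dimension $2\gamma d$. Persistent failure requires the allowance to suffice at all scales together, and this produces the factor $1/(1-2\gamma)$ in $D_2$.

The extremal priors are discrete, depend on the null family, and place no restriction on the number of triangular components. They show the limits of the general theorem and do not indicate a defect in priors with Dirichlet weights and a light-tailed number of components. We have not treated boundary parameters or non-regular null models.

## Appendix

(i) *Proof of lemma 1.* Inequality (2) is Taylor's formula. For large $n$, the ball $|\eta-\theta|\le n^{-1/2}$ lies in $\Theta$. The linear term in (2) has Lebesgue average zero over this ball, so Jensen's inequality gives $L_n^0(\theta)\ge cn^{-d/2}$.

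For $\eta\ne\theta$ put

$$g_\eta=\frac{\log p_\eta-\log p_\theta-(\eta-\theta)\cdot\nabla_\theta\log p_\theta}{|\eta-\theta|^2}.$$

By the integral form of the Taylor remainder, these functions are uniformly bounded and equicontinuous on $[0,1]$. The strong law of large numbers therefore holds uniformly over them. The score has mean zero, so Pinsker's inequality and assumption R give $E_\theta g_\eta(Y_1)\le-2c$ for all $\eta$. Almost surely, for all large $n$ and all $\eta$,

$$\log(p_\eta^{(n)}/p_\theta^{(n)})\le(\eta-\theta)\cdot W_n-cn|\eta-\theta|^2.$$

Integrating the exponential of the right side over $\mathbb R^d$ gives the upper bound. ∎

(ii) *Proof of lemma 3.* Let $F$ be the distribution function of $q$. Let $\psi_i$ be the $i$th Rademacher function composed with $F$ on $\{q>0\}$, and zero elsewhere. Under $q$ the variable $F(Y)$ is uniform, so the $\psi_i$ are orthonormal with mean zero. Also $|\psi_i|\le1$.

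For every integrable $p$ we have $\int p\psi_i\to0$. This follows from Bessel's inequality when $p/q$ is bounded on $\{q>0\}$, and by truncation in general. The convergence is uniform over the $L_1$ compact set $\mathcal F_0$. After discarding finitely many $\psi_i$ and renumbering, we may assume that $|\int p_\theta\psi_i|\le r_j/4$ for all $i$ and $\theta$.

The densities $g_i=q(1+r_j\psi_i)$ satisfy $h(g_i,q)\le r_j$ and

$$\|g_i-p_\theta\|_1\ge\int(g_i-p_\theta)\psi_i\ge3r_j/4.$$

By the Cauchy–Schwarz inequality and orthonormality, for $n\le n_j$,

$$\Big\|M^{-1}\sum_{i\le M}g_i^{\otimes n}-q^{\otimes n}\Big\|_1^2\le\frac{(1+r_j^2)^n-1}{M}\le\exp(-n_jr_j^2).$$

Replace each $g_i$ by a Type I mixture $f_i$ with $\|f_i-g_i\|_1\le\eta$. Then $h(f_i,g_i)\le\eta^{1/2}$ and $\|f_i^{\otimes n}-g_i^{\otimes n}\|_1\le n_j\eta$. For small $\eta$, (9) and (10) follow. ∎

(iii) *Proof of proposition 1.* By the cloud of level $j$ at $q$ we mean the uniform distribution on the densities of lemma 3. Let $\pi_1$ be the normalised sum of three finite measures.

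1. For each $j\in J$ and $z\in Z_j$, take the cloud of level $j$ at $q_{j,z}$ with weight $w_j$. The total weight is $\Lambda(0)$.
2. For each $j\ge1$, take a $4^{-j}$-net of $\Theta$ with at most $C4^{dj}$ points. Divide the weight $e^{-j^2}$ equally among clouds of level $j$ at the densities $p_z$, for $z$ in the net.
3. Take positive Type I mixtures $\phi_1,\phi_2,\ldots$ outside $\mathcal F_0$ that are uniformly dense among continuous densities. These exist because $\mathcal F_0$ is compact in $C[0,1]$, and hence nowhere dense among positive continuous densities. Give $\phi_i$ the weight $4^{-i}e^{-1/\delta_i}$, where $\delta_i>0$ is its $L_1$ distance from $\mathcal F_0$.

No atom lies in $\mathcal F_0$. The third measure puts every continuous density $p$ in the Kullback–Leibler support, since for each $\eta>0$ some $\phi_i$ satisfies $\phi_i\ge(1-\eta)p$.

*Prior mass.* A Hellinger ball lies in the $L_1$ ball of twice the radius, so it suffices to treat $L_1$ balls. Let $n_l\le n<n_{l+1}$. Suppose that a member of a cloud with level $j$ and index $z$ is within $R\epsilon_n\le Rr_l$ of $p_\theta$. By (9), $r_j\le2Rr_l$, so $j\ge l-l_0$ for a constant $l_0$. The member is within Hellinger distance $3r_j$ of $p_z$, so

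$$c|z-\theta|\le\|p_z-p_\theta\|_1\le6r_j+Rr_l\le Cr_l.$$

By section 3.1, at most $C2^{d\{S(j)-S(b(l-l_0))\}}$ points of $Z_j$ satisfy this, uniformly in $\theta$. The first measure thus contributes at most $C\Lambda(l-l_0)$. The second contributes at most $C\sum_{j\ge l-l_0}e^{-j^2}$, and the third at most $C\exp\{-1/(R\epsilon_n)\}$. This proves (11).

*Lower bounds on the marginal likelihood.* Fix $\theta\in\Theta$. For a cloud of level $j$ at $q$ and $n\le n_j$, (10) says that

$$E_\theta\Big|\frac{M^{-1}\sum_if_i^{(n)}-q^{(n)}}{p_\theta^{(n)}}\Big|\le2\exp(-4^{(1-b)j}/2).$$

These bounds are summable over $j$ and $n_{j-1}<n\le n_j$. For any fixed choice of at most one cloud at each level, the quantity inside the expectation therefore tends to zero almost surely. For $\theta\in K_S$, choosing the clouds at $q_{j,z_j}$ proves (12).

For any $\theta\in\Theta$, choose instead a cloud of the second measure with $|z-\theta|\le4^{-j}$. Then $p_z^{(n)}/p_\theta^{(n)}\ge c$ for $n\le n_j$, and the cloud has weight at least $ce^{-j^2}4^{-dj}$. Hence, almost surely for large $n$,

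$$L_n(\theta,\mathcal F_1)\ge\exp\{-C(\log n)^2\}.\tag{16}$$

*Contraction.* We use the square root argument of Walker (2004). Let $\mu$ be a finite measure carried by a Hellinger ball, all of whose members are at distance at least $t$ from $p_\theta$. Then

$$E_\theta\Big\{\int\frac{p^{(n)}}{p_\theta^{(n)}}\,\mu(dp)\Big\}^{1/2}\le\mu(\mathcal F_1)^{1/2}e^{-nt^2/2}.\tag{17}$$

Indeed, the ratio of successive integrals is $f(Y_n)/p_\theta(Y_n)$, where $f$ is the predictive density given the earlier observations. By convexity of $h^2$, $f$ lies in the ball. The square root of the ratio thus has conditional mean at most $1-t^2/2$.

Let $n_l\le n<n_{l+1}$ with $n$ large. We split $\pi_1$ into pieces, each carried by a Hellinger ball of radius at most $4\epsilon_n$.

- Each atom of the third measure is a piece. The square roots of their masses have a finite sum.
- Each atom of a cloud of level $j\le l$ is a piece. There are at most $\sum_{j\le l}C4^{dj}\exp(2n_jr_j^2)\le\exp(3n\epsilon_n^2)$ of these.
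- The clouds of level $j>l$ lie within Hellinger distance $3r_j\le3\epsilon_n$ of $\mathcal F_0$. Together they can be divided into $C\epsilon_n^{-d}$ pieces.

Put $U_n=\{p:h(p,p_\theta)>12\epsilon_n\}$. If one of these balls meets $U_n$, it is at distance at least $4\epsilon_n$ from $p_\theta$. By (17) and subadditivity of the square root,

$$E_\theta L_n(\theta,U_n)^{1/2}\le\big(C+e^{3n\epsilon_n^2}+C\epsilon_n^{-d}\big)e^{-8n\epsilon_n^2}\le e^{-4n\epsilon_n^2}.$$

Since $n\epsilon_n^2=n^{1-2\gamma}$, Markov's inequality and the Borel–Cantelli lemma give $L_n(\theta,U_n)\le\exp(-n^{1-2\gamma})$ for all large $n$, almost surely. Together with (16), this proves that C($\gamma$) holds strongly, with $R=12$ for the Hellinger distance and $R=24$ for the $L_1$ distance. ∎
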